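# ON EFFICIENCY OF SAMPLED TRANSITION PROBABILITIES OVER LONG HORIZONS IN MARKOVIAN DECISION PROCESSES WITH FINITELY MANY ACTIONS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

Markovian Decision Processes (M.D.P's) with an estimated law of motion were studied by Kobayashi, Fujikawa and Kurano [1]. They showed that an optimal policy of the estimated process is asymptotically optimal for the true one if the estimates converge uniformly in total variation. Their Theorem 1 treats a fixed discount factor $\alpha$, and their Theorem 2 the average return of a finite, completely ergodic process.

Later work weakens the convergence in exchange for continuity assumptions ([2], [3], [4]). For finite processes, Zurek and Chen [5] found the exact order of the sample size under nonadaptive sampling. Their bound for the average case contains no horizon, but it grows with the number of states. That number can be avoided by drawing new observations at every state visited [6].

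We ask how long one set of $n$ observations remains useful when the state space is any Borel set and no continuity is assumed. The action set $A$ is finite, returns lie in $[0,1]$, and the estimate is an average of $n$ independent, identically distributed random kernels. Only its *mean* has to be close to the true law. Let $H=1/(1-\alpha)$, let $B\in[1,H]$ be a known bound on the oscillation of the optimal discounted return, and put

$$z=\frac{B^{3/2}H^{1/2}\log|A|}{n}.$$

For unbiased estimates we shall prove the following.

* In the discounted case with $\alpha\ge1/2$, the minimax expected loss per stage lies between $c\min(1,z)$ and $Cz^{2/7}$. At a fixed small accuracy, the necessary and sufficient sample size is therefore of order $B^{3/2}H^{1/2}\log|A|$ (Theorems 1 and 2).
* In the average case, suppose that $n(t)$ observations are available at time $t$. Consider the processes whose optimal finite-horizon averages converge uniformly to a constant. Average optimality can be guaranteed for all of them if and only if $n(t)/\sqrt t\to\infty$ (Theorem 3).

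Thus, for bounded $B$ and $|A|$, the conclusion of [1] can be kept for all horizons $H=o(n^2)$, and no further. This needs a change of policy, since the policy of [1] can fail already at $H=72n$ (§ 5). Ours is randomized and periodic. We do not treat the infinite action sets allowed in [1], and we do not determine the exact power of $z$.

The methods come largely from adaptive data analysis, where a square-root law for reusing data is known ([7], [8]). The upper bound uses exponential weights [9], the control of bias by mutual information [10], and a leave-one-out bound on that information [11]. It also uses separate samples for separate stages [12] and summation of variances [13]. The lower bound follows the fingerprinting method ([14], [15]), with the beta prior of [16] and the reference sample of [17]. In [14] and [15] the adversary knows the sampled law and conceals part of each question. Here the dynamics is public, which is closer to the setting of [18] and [19]. To our knowledge, the information bound of Lemma 3 and the construction for Theorem 2 are new.

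## § 2. Markovian Decision Processes.

We use the framework of [20]. The state space $S$ is a Borel set, $A$ is finite with $|A|\ge2$, and the return $r(s,a,s')\in[0,1]$ is a Borel function. The true law of motion is $Q_0$. Policies may be randomized and may depend on all past states and actions.

Write $x=(s,a)$. For a kernel $Q$ and a bounded Borel function $u(x,s')$, put $Qu(x)=\int u(x,s')Q(ds'|x)$. The variance of $u(x,\cdot)$ under $Q_0(\cdot|x)$ is $\operatorname{Var}u(x)$. In these expressions a function on $S$ is regarded as a function of $s'$.

(1) *The discounted case.* The expected total discounted return of a policy $\pi$ is $\phi_0(s,\pi)$, and $V(s)=\sup_\pi\phi_0(s,\pi)$. The optimal discounted return over $T$ stages is $V_T$; for $V_T$ we also allow $\alpha=1$. Backward induction gives a non-randomized Markov policy attaining $V_T$. For $\alpha<1$,

$$V\le V_T+\alpha^T\sup V. \tag{2.1}$$

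(2) *The average case.* $\Psi_0(s,\pi)$ is the lower limit, as $t\to\infty$, of the expected average of the first $t$ returns.

The letters $c,C$ denote positive absolute constants that may change from line to line. Relative entropy is $\mathrm{KL}$, and mutual information is $I(\cdot\,;\cdot)$. We use the Donsker–Varadhan inequality: if $\Phi$ is bounded and $X'$ is a copy of $X$ independent of $W$, then

$$E\Phi(X,W)\le I(X;W)+\log Ee^{\Phi(X',W)}. \tag{2.2}$$

## § 3. Estimated and True Markovian Decision Processes.

The decision maker knows $S,A,r$. As in [1], the process with law $Q_0$ is the True M.D.P. (T.M.D.P.), and the process with an estimate $Q_n$ is the Estimated M.D.P. (E.M.D.P.). Our estimates have the following form.

**(A)** $Q_n=n^{-1}\sum_{i\le n}K_i$, where $K_i=K(\cdot|x,\xi_i)$ for a known Borel kernel $K$ and independent, identically distributed observations $\xi_i$. For a known $\delta\ge0$,

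$$|E K_1(U|x)-Q_0(U|x)|\le\delta\quad\text{for all }x\text{ and all Borel }U\subset S.$$

Given the observations, the controlled process moves according to $Q_0$. If $K$ does not depend on $\xi$, then $\delta\to0$ is the convergence hypothesis of [1].

Our main example is the *noise model* $s'=F(s,a,\xi)$, where $F$ is known and the law of the noise $\xi$ is not. Here $K_i(\cdot|x)$ is the unit mass at $F(x,\xi_i)$. Then $\delta=0$, although $Q_n$ and $Q_0$ may be mutually singular. While the process runs, the decision maker sees its states but not its noise.

In the discounted case we also use

**(B)** $1\le B\le H$ and $\sup V-\inf V\le B$.

This always holds with $B=H$. The case of interest is that of $B$ much smaller than $H$.

We now define the policy. For $\tau>0$ and a function $q$ on $A$, let

$$\Lambda(q)=\tau\log\Big(\frac1{|A|}\sum_ae^{q(a)/\tau}\Big),\qquad \pi_q(a)=\frac{e^{(q(a)-\Lambda(q))/\tau}}{|A|}.$$

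The map $\Lambda$ is monotone and commutes with adding constants. Moreover,

$$\max q-\tau\log|A|\le\Lambda(q)\le\sum_a\pi_q(a)q(a). \tag{3.1}$$

Choose an integer $T\le n$ and put $m=\lfloor n/T\rfloor$. Form disjoint batches $Z_1,\dots,Z_T$ of $m$ observations each, and let $P_t$ be the average of the kernels in batch $t$. Starting from $v_{T+1}=0$, set

$$g_t=r+\alpha v_{t+1},\qquad q_t=P_tg_t,\qquad v_t(s)=\Lambda(q_t(s,\cdot)),\qquad \pi_t(\cdot|s)=\pi_{q_t(s,\cdot)}.$$

The policy $\hat\pi$ repeats the period $(\pi_1,\dots,\pi_T)$ indefinitely. The functions $g_t,q_t,v_t$ take values in $[0,T]$, and $(1-\alpha)v_t\le1$. The function $g_t$ depends only on the batches after $t$.

For any policy $\pi$ chosen from the observations, the loss per stage is

$$D(s,\pi)=(1-\alpha)\{V(s)-E\phi_0(s,\pi)\}.$$

## § 4. Efficiency of E.M.D.P. to T.M.D.P. over Long Horizons.

### 4.1. Discounted Case.

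**THEOREM 1.** *Under (A) and (B), there are $T$ and $\tau$, depending only on $n,\alpha,B,|A|,\delta$, such that*

$$\sup_{s\in S}D(s,\hat\pi)\le C\big(z^{2/7}+\sqrt{B\delta}\big).$$

**THEOREM 2.** *Let $n\ge1$, $1/2\le\alpha<1$, $1\le B\le H$ and $|A|\ge2$. There are a noise model with countable $S$, a state $s_0$, and a family of noise laws satisfying (B), with the following property. For every rule that chooses a policy $\pi$ from $\xi_1,\dots,\xi_n$, some law of the family gives*

$$D(s_0,\pi)\ge c\min(1,z).$$

For $\delta=0$ and $\alpha\ge1/2$, the worst-case loss can therefore be made to vanish if and only if $z\to0$.

We prove Theorem 1 through four lemmas, which hold for all $\alpha\in[0,1]$. The initial state may be random, provided it is independent of $Z=(Z_1,\dots,Z_T)$.

Fix $j\ge1$ and run $\hat\pi$ for $j$ periods. From the first state of period $j$, also run a *comparison path* of $T$ stages, using a Markov policy that attains $V_T$ and new transitions from $Q_0$. Let $W$ consist of all these states and actions, and put

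$$I=I(Z;W),\qquad Y=(I+T)/m.$$

The comparison path adds no information about $Z$. Comparing $\hat\pi$ with the uniformly random policy gives $I\le jT\log|A|<\infty$.

By a *path* we mean either the comparison path or one of the $j$ actual periods. Its state–action pairs are denoted by $x_t=(s_t,a_t)$, and sums over $t$ run from $1$ to $T$.

**LEMMA 1.** *Let $u_t(x,s')\in[0,1]$ depend only on the batches after $t$. Along any path, for $0<\lambda\le1$,*

$$\sum_tE|(P_t-Q_0)u_t(x_t)|\le\lambda\sum_tE\operatorname{Var}u_t(x_t)+\frac Y\lambda+2T\delta.$$

PROOF. First fix $x$ and $u$. The variables $K_iu(x)$ are independent, lie in $[0,1]$, and have mean within $\delta$ of $Q_0u(x)$. By Jensen's inequality their variance is at most

$$EK_1\big[(u-Q_0u(x))^2\big](x)\le\operatorname{Var}u(x)+\delta.$$

Since $e^y\le1+y+y^2$ for $|y|\le1$, the variable

$$\Phi=\lambda m\{|(P_t-Q_0)u(x)|-\lambda\operatorname{Var}u(x)-2\delta\}$$

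satisfies $Ee^\Phi\le2$.

Now take $(x,u)=(x_t,u_t)$, which is a function of $(W,Z_{>t})$. By (2.2) and independence of the batches, $E\Phi\le I(Z_t;W|Z_{>t})+1$. These conditional informations add up to $I$, and the lemma follows. ∎

In the next two lemmas we assume

$$\tau\log|A|\le1,\qquad T\delta\le1,\qquad 8T\le m\tau. \tag{4.1}$$

In particular $m\ge2$. Put $e_t=|(P_t-Q_0)g_t|$.

**LEMMA 2.** *Along any path,*

$$\mathcal E:=\sum_tEe_t(x_t)\le CT(\sqrt Y+Y+T\delta),\qquad \mathcal V:=\sum_tE\operatorname{Var}g_t(x_t)\le CT^2(1+Y).$$

PROOF. Put $h_t=v_t$ on an actual period, and $h_t=T-v_t$ on the comparison path. Let $\sigma_t$ be the decision rule of the path. Then

$$h_t(s)\le\sum_a\sigma_t(a|s)\{Q_0h_{t+1}+2+e_t\}(s,a).$$

On an actual period this follows from the right inequality of (3.1). On the comparison path it follows from the left one, together with $r\ge0$, $(1-\alpha)v_{t+1}\le1$ and (4.1).

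We have $h^2\le y^2+2T(h-y)_+$ for $h\in[0,T]$ and $y\ge0$. With Jensen's inequality this gives

$$Eh_t(s_t)^2\le Eh_{t+1}(s_{t+1})^2-E\operatorname{Var}v_{t+1}(x_t)+2T\{2+Ee_t(x_t)\}.$$

Hence $\sum_tE\operatorname{Var}v_{t+1}(x_t)\le5T^2+2T\mathcal E$. Since $\operatorname{Var}g_t\le\frac12+2\operatorname{Var}v_{t+1}$, we obtain

$$\mathcal V\le11T^2+4T\mathcal E.$$

Lemma 1 with $u_t=g_t/T$ gives $\mathcal E\le\lambda\mathcal V/T+TY/\lambda+2T^2\delta$. For $\lambda\le1/8$, therefore,

$$\mathcal E\le22\lambda T+2TY/\lambda+4T^2\delta.$$

The choice $\lambda=\min(1/8,\sqrt Y)$ proves both assertions. ∎

**LEMMA 3.** $\displaystyle I\le Cj\,\frac{T^2(1+Y)}{m\tau^2}.$

PROOF. (i) Let $q,q'$ be functions on $A$ such that $\Delta=q-q'$ satisfies $|\Delta|\le\tau/4$. Put $\kappa=\mathrm{KL}(\pi_q\|\pi_{q'})$. We claim that

$$\{\Lambda(q)-\Lambda(q')\}^2+\frac{\tau^2}2\kappa\le\sum_a\pi_q(a)\Delta(a)^2. \tag{4.2}$$

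Let $\bar\Delta$ and $\varsigma^2$ be the mean and variance of $\Delta$ under $\pi_q$. Direct calculation gives

$$\kappa=\log\sum_a\pi_q(a)e^{-(\Delta(a)-\bar\Delta)/\tau}\le\frac{\varsigma^2}{\tau^2},\qquad \Lambda(q)-\Lambda(q')=\bar\Delta-\tau\kappa.$$

Both $\bar\Delta$ and $\Lambda(q)-\Lambda(q')$ have absolute value at most $\tau/4$, so their squares differ by at most $\tau^2\kappa/2$. The left side of (4.2) is thus at most $\bar\Delta^2+\tau^2\kappa\le\bar\Delta^2+\varsigma^2$, as claimed.

(ii) Delete observation $i$, average its batch over the remaining $m-1$ kernels, and recompute the policy. Call the results $q_t^i,v_t^i,\pi_t^i$. Then

$$q_t-q_t^i=\begin{cases}0&\text{if }i\text{ is in a batch before }t,\\ (K_i-P_t)g_t/(m-1)&\text{if }i\text{ is in batch }t,\\ \alpha P_t(v_{t+1}-v_{t+1}^i)&\text{if }i\text{ is in a batch after }t.\end{cases}$$

By backward induction these differences are at most $2T/m\le\tau/4$ in absolute value. Define

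$$d_t(s)=\Big\{\sum_i(v_t(s)-v_t^i(s))^2\Big\}^{1/2},\qquad \kappa_t(s)=\sum_i\mathrm{KL}\big(\pi_t(\cdot|s)\,\|\,\pi_t^i(\cdot|s)\big),$$

and $\Omega_t=P_t(g_t^2)-q_t^2$. Sum (4.2) over $i$, using Minkowski's inequality for the later batches and Jensen's inequality for batch $t$. This yields

$$d_t(s)^2+\frac{\tau^2}2\kappa_t(s)\le\sum_a\pi_t(a|s)\Big\{(P_td_{t+1})^2+\frac4m\Omega_t\Big\}(s,a). \tag{4.3}$$

By (3.1) and $g_t^2\le v_{t+1}^2+2T$, we also have

$$v_t(s)^2\le\sum_a\pi_t(a|s)\{P_t(v_{t+1}^2)+2T-\Omega_t\}(s,a).$$

So the supremum of $d_t^2+4v_t^2/m$ increases by at most $8T/m$ in each backward step. Consequently $d_t^2\le\bar d^{\,2}:=8T^2/m$.

(iii) Consider an actual period. Pointwise,

$$(P_td_{t+1})^2\le Q_0(d_{t+1}^2)-\operatorname{Var}d_{t+1}+2\bar d\,|(P_t-Q_0)d_{t+1}|.$$

The function $d_{t+1}$ depends only on the batches after $t$. Apply Lemma 1 to $d_{t+1}/\bar d$ with $\lambda=1/2$. The variances cancel, the squares telescope, and $d_{T+1}=0$. Hence

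$$\sum_tE\{(P_td_{t+1}(x_t))^2-d_t(s_t)^2\}\le4\bar d^{\,2}(Y+T\delta).$$

Next take $u_t(x,s')=\{g_t(x,s')-Q_0g_t(x)\}^2/T^2$. Then $\Omega_t\le T^2P_tu_t$ and $\operatorname{Var}u_t\le Q_0u_t$. Lemma 1 with $\lambda=1$ gives

$$\sum_tE\Omega_t(x_t)\le2\mathcal V+T^2(Y+2T\delta).$$

By (4.3) and Lemma 2, every actual period therefore satisfies

$$\sum_tE\kappa_t(s_t)\le\frac{CT^2(1+Y)}{m\tau^2}. \tag{4.4}$$

(iv) Let $Z^{-i}$ be $Z$ without observation $i$. By independence,

$$I=\sum_iI(\xi_i;W,\xi_{<i})\le\sum_iI(\xi_i;W|Z^{-i}).$$

The policy $\pi^i$ depends only on $Z^{-i}$. So the $i$-th term on the right is at most the expected relative entropy of the law of $W$ under $\hat\pi$ with respect to its law under $\pi^i$. These two laws differ only in the choice of actions. By the chain rule, the sum over $i$ is at most the left side of (4.4) summed over the $j$ periods. ∎

**LEMMA 4.** *Let $s^{(j)}$ be the first state of period $j$, and let $R_j$ be the return of that period, discounted to its beginning. For all $T\le n$ and $\tau>0$,*

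$$ER_j\ge EV_T(s^{(j)})-CT\Big(\tau\log|A|+\frac{T\sqrt j}{m\tau}+T\delta\Big).$$

PROOF. Since $V_T\le T$, we may assume that the bracket is below a small absolute constant. Then (4.1) holds.

Put $\chi=T\sqrt j/(m\tau)$. Lemma 3 gives $Y\le T/m+C\chi^2(1+Y)$. As $\chi$ is small and $T/m\le\tau\chi$, it follows that $Y\le C(\tau+\chi)^2$.

Let $\mathcal E$ and $\mathcal E'$ be the error sums of Lemma 2 for period $j$ and for the comparison path. Iterating the two inequalities of (3.1) along these paths gives

$$EV_T(s^{(j)})-T\tau\log|A|-\mathcal E'\le Ev_1(s^{(j)})\le ER_j+\mathcal E.$$

Lemma 2 now gives the assertion. ∎

**PROOF OF THEOREM 1.** Put $\varepsilon=z^{2/7}+\sqrt{B\delta}$. Since $D\le1$, we may assume that $\varepsilon$ is below a small absolute constant.

By (2.1) and (B),

$$V(s^{(j)})-\alpha^TV(s^{(j+1)})\le V_T(s^{(j)})+\alpha^TB.$$

Combine this with Lemma 4, multiply by $\alpha^{(j-1)T}$, and sum over $j$. With $J=1/(1-\alpha^T)$, Jensen's inequality gives $\sum_j\alpha^{(j-1)T}\sqrt j\le J^{3/2}$. Thus

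$$H\,D(s,\hat\pi)\le\alpha^TJB+CTJ\Big(\tau\log|A|+\frac{T\sqrt J}{m\tau}+T\delta\Big).$$

Choose $\tau^2=T\sqrt J/(m\log|A|)$. We have $m\ge n/(2T)$ and

$$J-1=\alpha^TJ\le(e^{T/H}-1)^{-1}\le H/T.$$

Therefore

$$D(s,\hat\pi)\le\frac{B}{H(e^{T/H}-1)}+C\Big(1+\frac TH\Big)\Big\{\Big(1+\frac HT\Big)^{1/4}T\sqrt{\frac{\log|A|}n}+T\delta\Big\}. \tag{4.5}$$

If $B/\varepsilon\le H$, take $T=\lceil B/\varepsilon\rceil$. The right side of (4.5) is at most

$$\varepsilon+C\big(\sqrt z\,\varepsilon^{-3/4}+B\delta/\varepsilon\big)\le C\varepsilon.$$

Otherwise write $B/\varepsilon=k^3H$ with $k>1$, and take $T=\lceil kH\rceil$. The first term of (4.5) is at most $\varepsilon k^3/(e^k-1)\le6\varepsilon$. The second is at most

$$Ck^2\big\{\sqrt z\,(H/B)^{3/4}+H\delta\big\}\le Ck^2\varepsilon\,(k^{-9/4}+k^{-3})\le C\varepsilon.$$

In both cases $T\sqrt{\log|A|/n}\le C\varepsilon$, so $T\le n$, as required. ∎

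We turn to Theorem 2. In the process below, an observation becomes uninformative once the actions have been fitted to it too closely.

Fix an integer $T\ge1$ and put $\ell=T\log|A|$. Fix also $b\ge\max(2,\ell)$ and $\eta\in(0,1)$. Let $\gamma$ be the expected maximum of $|A|^T$ independent $\mathrm{Beta}(b,b)$ variables.

*Parameters.* A *stem* of level $j\ge1$ is a sequence

$$\sigma=(u_1,w_1,y_1,\dots,u_{j-1},w_{j-1},y_{j-1}),$$

where $u_l\in\{1,\dots,N_l\}$, $w_l\in A^T$ and $y_l\in\{0,1,*\}$. A *node* of level $j$ is a pair $\nu=(\sigma,u_j)$. There is an unknown parameter $p(\nu,w)$ for each node $\nu$ and word $w\in A^T$. We give these parameters independent $\mathrm{Beta}(b,b)$ priors.

Let $G$ be the set of $p$ such that, for every $j$ and every stem $\sigma$ of level $j$,

$$\Big|\frac1{N_j}\sum_{u=1}^{N_j}\max_wp((\sigma,u),w)-\gamma\Big|\le\eta2^{-j}.$$

The number of stems of level $j$ is finite and does not depend on $N_j$. By the law of large numbers, we can choose $N_1,N_2,\dots$ successively so that $G$ has prior probability at least $1-\eta$.

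*Noise.* A *record* $\zeta$ assigns a symbol $\zeta(\nu,w)\in\{0,1,*\}$ to each node and word. Its *score* at a stem $\sigma$ of level $j$ is

$$\sum_{l<j}\{\zeta(\nu_l,w_l)-y_l\},$$

where $\nu_1,\dots,\nu_{j-1}$ are the nodes along $\sigma$, and a term containing $*$ counts as zero. The record is *active* at $\sigma$ if its score is less than $\sqrt j$.

Given $p$, a random record is generated level by level. If it is active at $\sigma$, its entries at the nodes $(\sigma,u)$ are independent Bernoulli variables with the corresponding means $p$. Otherwise these entries are all $*$. By induction, its score at any stem of level $k+1$ is at most $\sqrt k+1$.

The noise consists of a uniform variable on $[0,1]$ and an independent second component. The latter is a random record with probability $1/T$, and a blank otherwise.

*Motion.* The process runs in rounds of $L=3T+1$ stages. Round $j$ starts at a stem $\sigma$ of level $j$ and proceeds as follows.

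1. In one stage, the uniform variable selects $u_j$ uniformly. Put $\nu=(\sigma,u_j)$.
2. In the next $T$ stages, the actions spell a word $w$.
3. In the next $T$ stages, the first record $\zeta$ to appear sets $y=\zeta(\nu,w)$. If none appears, $y=*$.
4. Each of the last $T$ stages returns $y$, or $\gamma$ if $y=*$. We call this number the *payoff* of the round.

All other returns are zero. The next round starts at $(\nu,w,y)$. The state is the stem together with the progress of the current round, and $s_0$ is the empty stem. The state space is countable, and neither $F$ nor $r$ depends on $p$.

Let $\theta(\sigma)$ be the probability that $y\ne*$. It equals $1-(1-1/T)^T$ times the probability that a random record is active at $\sigma$, so it depends only on parameters of levels below $j$. Given $p$, $\nu$ and $w$, the expected payoff is

$$\gamma+\theta(\sigma)\{p(\nu,w)-\gamma\}. \tag{4.6}$$

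Let $\bar V$ be the discounted return from $s_0$ when every payoff equals $\gamma$.

**LEMMA 5.** (i) *There is an absolute constant $c_1\in(0,1]$ such that $\gamma-\frac12\ge c_1\sqrt{\ell/b}$.*

(ii) *Let $p\in G$. For every $\alpha<1$, we have $V(s_0)\ge\bar V-\eta T$ and $\sup V-\inf V\le6T$. For $\alpha=1$, the difference $V_t(s)-t\gamma T/L$ is bounded in $t$ and $s$.*

PROOF. (i) Put $M=e^\ell$ and $y_0=\frac18\sqrt{\ell/b}$. A centred $\mathrm{Beta}(b,b)$ variable has density proportional to $(1-4y^2)^{b-1}$. The normalizing integral is at most $\int e^{-4(b-1)y^2}dy\le2/\sqrt b$. The interval $[y_0,2y_0]$ therefore has probability at least

$$\tfrac12y_0\sqrt b\,e^{-32by_0^2}=\frac{\sqrt\ell}{16\sqrt M}\ge\frac1{20M}.$$

By Jensen's inequality, replacing one of the $M$ centred variables by zero does not increase their expected maximum. Hence $\gamma-\frac12\ge y_0(1-e^{-1/40})$.

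(ii) By (4.6), no policy has expected payoff above $\gamma+\eta2^{-j}$ from a stem of level $j$. Choosing the word with the largest $p$ gives at least $\gamma-\eta2^{-j}$.

Suppose that $d\le3T$ stages separate $s$ from the next stem, with $d=0$ at a stem. Then

$$\alpha^d\bar V-\eta T\le V(s)\le\alpha^d\bar V+T+\eta T.$$

Since $(1-\alpha^d)\bar V\le d$, the discounted assertions follow. For $\alpha=1$, sum the same payoff bounds over the complete rounds. At most two rounds are incomplete. ∎

**LEMMA 6.** *Suppose that the decisions in the first $k$ rounds use only $\xi_1,\dots,\xi_n$, the past history and independent randomization. With the expectation including the prior,*

$$\sum_{j=1}^kE(\gamma-\text{payoff of round }j)\ge0.3\Big(\gamma-\frac12\Big)k-\frac{n\sqrt k}{Tb}.$$

PROOF. Let $\sigma_j,\nu_j,w_j$ be the stem, node and word of round $j$. Put $\theta_j=\theta(\sigma_j)$ and $p_j=p(\nu_j,w_j)$. By (4.6), the left side equals

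$$\Big(\gamma-\frac12\Big)\sum_jE\theta_j-\sum_jE\theta_j\Big(p_j-\frac12\Big).$$

For the first sum, draw an extra record, independent of everything else given $p$. Each increment of its score along $\sigma_1,\sigma_2,\dots$ is either zero or a difference of two conditionally independent $\mathrm{Bernoulli}(p_j)$ variables. This score is thus a martingale, and its variance at $\sigma_j$ is at most $(j-1)/2$. By Chebyshev's inequality, the record is active at $\sigma_j$ with probability at least $1/2$. Therefore

$$E\theta_j\ge(1-e^{-1})/2\ge0.3.$$

For the second sum, let $\mathcal F_j$ be generated by the observations, the parameters of levels below $j$, and the history up to the choice of $w_j$. Suppose that $n'$ observed records are active at $\sigma_j$, and that $n''$ of them have entry 1 at $(\nu_j,w_j)$.

The entries of levels above $j$ depend on the parameters of level $j$ only through the entries of levels up to $j$. Given the observations and the lower parameters, the history is independent of the parameters of level $j$. Hence the law of $p_j$ given $\mathcal F_j$ is $\mathrm{Beta}(b+n'',\,b+n'-n'')$, and

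$$E(n''-n'p_j\mid\mathcal F_j)=2b\,\frac{n''-n'/2}{2b+n'}=2b\,E\Big(p_j-\frac12\,\Big|\,\mathcal F_j\Big).$$

Given $\mathcal F_j$ and $p$, the total score of the observed records has expected increment $\theta_j(n''-n'p_j)$ in round $j$. Since $\theta_j$ is $\mathcal F_j$-measurable, the expected total score after $k$ rounds is

$$2b\sum_{j\le k}E\theta_j\Big(p_j-\frac12\Big).$$

There are $n/T$ observed records on average, and each has score at most $2\sqrt k$. So the last sum is at most $n\sqrt k/(Tb)$. ∎

**PROOF OF THEOREM 2.** Take

$$T=\lfloor B\rfloor,\qquad \varepsilon=\frac{c_1}{60}\min(1,z),\qquad b=\frac\ell{\varepsilon^2},\qquad \eta=\frac{c_1\varepsilon}{5000}.$$

The payoff of round $j$ has discounted weight $\omega\alpha^{(j-1)L}$. Here $\omega\ge T\alpha^{3T}\ge T/64$, because $\alpha^H\ge1/4$.

Average Lemma 6 over a geometric $k$ with $P(k\ge j)=\alpha^{(j-1)L}$. Its mean $J$ is at least $H/(4T)$, and $E\sqrt k\le\sqrt J$. Since $T\ge B/2$, we have $n/(Tb\sqrt J)\le6\varepsilon^2/z$. With Lemma 5(i), the prior average satisfies

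$$(1-\alpha)\{\bar V-E\phi_0(s_0,\pi)\}\ge\frac{\omega J}H\Big(0.3c_1\varepsilon-\frac{6\varepsilon^2}z\Big)\ge\frac{c_1\varepsilon}{1280}.$$

For each fixed $p$ the left side is at most 1, and $G$ has probability at least $1-\eta$. By Lemma 5(ii), some $p\in G$ therefore has

$$D(s_0,\pi)\ge\frac{c_1\varepsilon}{1280}-2\eta\ge c\min(1,z).$$

Finally divide all returns by 6. This changes only $c$, and by Lemma 5(ii) every $p\in G$ then satisfies (B). ∎

### 4.2. Average Case.

Here $\alpha=1$, and (A) holds with $\delta=0$. Observations may continue to arrive: the action at time $t$ may use $\xi_1,\dots,\xi_{n(t)}$, for a given nondecreasing sequence $n(t)$. The expectation in $\Psi_0$ includes the observations. In place of finiteness of $S$ and complete ergodicity, we assume

**(C)** $V_T(s)/T$ converges to a constant $\rho$, uniformly in $s$.

This holds whenever the average optimality equation has a bounded solution with constant gain, and in particular for the finite processes of [1]. Under (C), no policy has average return above $\rho$.

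**THEOREM 3.** (i) *If $n(t)/\sqrt t\to\infty$, there is a rule $\pi$ such that $\Psi_0(s,\pi)=\rho$ for every T.M.D.P. satisfying (C) and every $s$.*

(ii) *If $\liminf n(t)/\sqrt t<\infty$, there are a noise model with countable $S$, a state $s_0$, and a family of laws satisfying (C), such that every rule has $\Psi_0(s_0,\pi)<\rho$ for some law of the family. If $n(t)$ is bounded, the gap can be made at least an absolute constant.*

PROOF. (i) Put

$$\mu_k=\inf_{l\ge k}2^{-l/2}n(2^l),\qquad n_k=\lfloor2^{k/2}\mu_k/4\rfloor.$$

Then $\mu_k$ increases to infinity, and $\sum_{l\le k}n_l\le n(2^k)$. We can thus reserve $n_k$ unused observations for the times $2^k\le t<2^{k+1}$. They are independent of the state at time $2^k$.

Choose powers of two $T_k\to\infty$ so slowly that $T_k/2^k\to0$ and $T_k^3/\mu_k\to0$. For large $k$, use the policy of § 3 during these times, with the reserved observations, $T=T_k$ and $\tau=1/T_k$.

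The bracket in Lemma 4 is at most $\log|A|/T_k+CT_k^3/\mu_k$, which tends to zero. By (C), each period then has expected return at least $T_k(\rho-o(1))$, uniformly over the periods. An incomplete period is negligible because $T_k/2^k\to0$. Hence $\Psi_0=\rho$.

(ii) Use the process of Lemmas 5 and 6 with $T=1$, so that $L=4$. For $p\in G$, condition (C) holds with $\rho=\gamma/4$.

By hypothesis, there is an $M<\infty$ such that $n(4k)\le M\sqrt k$ for infinitely many $k$. For these $k$, Lemma 6 shows that the prior mean of the average return over $4k$ stages is at most $\rho-\varepsilon$, where

$$\varepsilon=\tfrac14\big(0.3c_1\sqrt{\ell/b}-M/b\big).$$

Choose $b$ so large that $\varepsilon>0$, and then put $\eta=\varepsilon/2$. By Fatou's lemma, the prior mean of $\Psi_0$ is at most $\rho-\varepsilon$. Some $p\in G$ therefore has $\Psi_0\le\rho-\varepsilon/2$.

If $n(t)$ is bounded, $M$ can be taken arbitrarily small. The choice $b=\max(2,\ell)$ then gives $\varepsilon\ge c$. ∎

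## § 5. Example (Failure of the Estimated Optimal Policy).

We show that the policy of [1] can fail far inside the range of Theorem 1, even if it is computed with a different discount factor.

Let $n$ be odd, $H=k=72n$, and $A=\{-1,1\}$. The noise $\xi$ is uniform on $\{-1,1\}^k$. The first $k$ actions spell a word $w$, and action $a$ at stage $t\le k$ returns $(1+a\xi(t))/2$. Afterwards $w$ stays fixed. Action $-1$ then returns $1/2$, while action $1$ returns 1 if $\langle w,\xi\rangle\ge2\sqrt k$ and 0 otherwise. The state consists of the word spelled so far and the last return.

In the T.M.D.P., action 1 at a complete word has mean return at most $1/8$, by Chebyshev's inequality and symmetry. Every other choice has mean return $1/2$. Thus $V$ is constant, and (B) holds with $B=1$.

Let $w^*$ be the coordinatewise majority of $\xi_1,\dots,\xi_n$. For fixed $i$, the signs $w^*(t)\xi_i(t)$ are independent. By Khintchine's inequality, their common mean is

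$$\frac1nE\Big|\sum_{l\le n}\xi_l(1)\Big|\ge\frac1{\sqrt{2n}}.$$

So $\langle w^*,\xi_i\rangle$ has mean at least $6\sqrt k$ and variance at most $k$. It falls below $2\sqrt k$ with probability at most $1/16$. By Markov's inequality, with probability at least $7/8$ the estimated return of action 1 at $w^*$ exceeds $1/2$.

On this event, consider a stationary policy $f_n^{(\infty)}$ that is optimal at all states of the E.M.D.P., for any discount factor in $[0,1)$. The word $w^*$ uniquely maximizes each of the first $k$ estimated returns. Hence the policy spells a word at which action 1 has estimated return above $1/2$, and then takes action 1 forever. From the empty word $s_0$,

$$D(s_0,f_n^{(\infty)})\ge\frac78\cdot\frac38\,\alpha^k>0.08\qquad\text{for every odd }n.$$

For the same process and the same observations, Theorem 1 gives $D(s_0,\hat\pi)\le Cn^{-1/7}$.
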